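\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Soft}{\mathcal{S}}
\newcommand{\Apex}{\mathsf{A}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\mult}{\mathit{mult}}
\newcommand{\arity}{\mathit{ar}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\title{Well-Structured Graph Transformation Systems with Contractible and
Rigid Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The backward search for well-structured graph transformation systems is known
to apply when all edges can be contracted, and when path lengths are bounded.
We treat the range between these extremes. If the rules can contract some
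connections while the others are rigid, it suffices to bound the number of
\emph{rigid} connections on a path. Rules may also test for the absence of
rigid edges of bounded multiplicity. The proof rests on a well-quasi-order
theorem that uses the hypergraph minor theorem and generalizes both it and
Ding's theorem. The results of K\"onig and St\"uckrath for minors, subgraphs
and induced subgraphs are special cases. It is decidable whether such a system
respects given bounds, and coverability is decidable if it respects some
bounds. If every label is fully contractible or fully rigid, absence is not
tested, and unary labels may be added freely, our condition characterizes the
downward-closed classes of graphs on which any algorithm can give the
guarantees of the backward search.
\end{abstract}

\section{Introduction}

In a well-structured transition system (WSTS) \cite{ACJT,FS} the states carry a
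well-quasi-order (wqo) under which larger states can simulate smaller ones.
Under mild effectiveness assumptions, a backward search then decides
coverability, that is, whether some state above a given error state is
reachable.

Graph transformation systems (GTSs) describe systems whose topology changes at
run time. Joshi and K\"onig \cite{JK} made them well-structured by means of the
minor ordering. K\"onig and St\"uckrath \cite{KS} placed this result in a
framework of \emph{$Q$-restricted} WSTSs, in which the order has to be a wqo
only on a set $Q$ of states. There the search either shows that an error is
coverable or shows that no run inside $Q$ covers it. They instantiated the
framework with the minor, subgraph and induced subgraph orderings.

These instances force a choice. The minor ordering admits all graphs, but the
system must be able to contract edges of \emph{every} label. The other two
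orderings need no contraction, but \emph{every} path must be short. Neither fits
a dynamic network with reliable links and unbounded lossy queues: the links
must not be contracted, and the queues are long paths.

In this paper we show that the choice can be made separately for each label,
and even for groups of positions of a hyperedge. Connections that the rules can
contract are called \emph{soft} and the others \emph{rigid}. The \emph{rigid
length} of a graph is the largest number of rigid connections on a path. Fully
rigid labels may be declared \emph{testable}; they can then occur in negative
application conditions, and their multiplicity has to be bounded. We prove the
following.
\begin{itemize}
\item Graphs of bounded rigid length and bounded multiplicity are
well-quasi-ordered by minors that contract only soft connections
(Theorem~\ref{thm:wqo}). These graphs may have arbitrarily many rigid edges and
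an arbitrary soft part.
\item Every GTS that contains the contraction rules for its soft connections is
an effective restricted WSTS on these classes. One can decide whether its
reachable graphs respect given bounds, and one can decide coverability whenever
they respect some bounds, without knowing them (Theorem~\ref{thm:main}). The
three instances of \cite{KS} are special cases.
\item Suppose that each label is fully soft or fully rigid, that none is
testable, and that unary labels may be added. Then a downward-closed class of
unbounded rigid length is not well-quasi-ordered, and no algorithm gives the
guarantees of the backward search on it (Theorem~\ref{thm:opt}).
\end{itemize}

Appendix~\ref{app:facts} states the results from graph theory that we use, and
Appendix~\ref{app:proofs} contains all proofs.

\section{Preliminaries}

\subsection{Well-structured Transition Systems}

A quasi-order $\le$ is a \emph{wqo} if every infinite sequence $x_1,x_2,\dots$
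has indices $i<j$ with $x_i\le x_j$. We write $\up Y$ for the upward closure of
$Y$ and call $Y$ a \emph{basis} of $\up Y$. In a transition system, $\Pred(I)$
is the set of states with a direct successor in $I$.

\begin{definition}[Restricted WSTS \cite{KS}]
Consider a transition relation $\Rightarrow$ and a quasi-order $\le$ on a set of
states, and a decidable downward-closed set $Q$ of states. They form a
\emph{$Q$-restricted WSTS} if $\le$ is a wqo on $Q$ and is \emph{compatible}:
whenever $s\le t$ and $s\Rightarrow s'$, there is $t'\ge s'$ with
$t\Rightarrow^*t'$.

The system has an \emph{effective $Q$-pred-basis} if a finite basis of
$\up(\Pred(\up\{s\})\cap Q)$ is computable from $s\in Q$. It has an
\emph{effective pred-basis} if a finite basis of $\up\Pred(\up\{s\})$ is
computable from any state $s$.
\end{definition}

A state $s$ \emph{covers} a finite set $F$ if some run leads from $s$ to
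$\up F$. It covers $F$ \emph{within $Q$} if there is such a run whose states all
lie in $Q$. We use the main theorem of \cite{KS} in the following form, obtained
by starting the search from $F\cap Q$.

\begin{theorem}[Backward search {\cite[Theorem 1]{KS}}]\label{thm:KS}
Let a $Q$-restricted WSTS have a decidable order and an effective
$Q$-pred-basis. From a finite set $F$ one can compute a finite set $W$ such that
every $s\in\up W$ covers $F$, and no $s\notin\up W$ covers $F$ within $Q$.
\end{theorem}

The answer is exact if all states reachable from $s$ lie in $Q$. With an
effective pred-basis one can also search without restriction; the answer is
then exact whenever the search terminates. Coverability within $Q$ itself is
undecidable already for graphs of bounded path length
\cite[Proposition 5]{KS}.

\subsection{Graph Transformation Systems}\label{sec:gts}

Let $\Lambda$ be a finite set of labels with arities $\arity(\ell)\ge0$, and let
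$a\ge2$ be an upper bound on the arities. A \emph{(hyper)graph} $G$ has finite
sets $V_G$ of nodes and $E_G$ of edges. Each edge has a label $\ell$ and a
sequence of $\arity(\ell)$ nodes, possibly with repetitions. Parallel edges are
allowed, and isomorphic graphs are identified. A \emph{partial morphism} is a
pair of partial maps on nodes and edges that preserves labels and node
sequences; if it is defined on an edge, it is defined on the nodes of that edge.

As in \cite{KS} we use single-pushout rewriting with conflict-free matches. We
need only the explicit description of the pushout.

\begin{definition}[Rewriting]
A \emph{rule} is a partial morphism $r\colon L\rightharpoonup R$. A \emph{match}
is a total morphism $m\colon L\to G$ such that, whenever $m(x)=m(y)$, the rule
is defined on both or on neither of $x,y$. The item $m(x)$ is \emph{deleted} if
$r(x)$ is undefined. The step $G\Rightarrow H$ removes the deleted items and all
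edges incident to deleted nodes, adds a disjoint copy of $R$, and identifies
$m(x)$ with $r(x)$ whenever the latter is defined. A \emph{GTS} is a finite set
of rules.
\end{definition}

We write $M=m(L)$, and $M'$ for the image of $R$ in $H$. The graph $M'$ depends
only on $r$ and $m\colon L\to M$. Items of $G$ outside $M$ are \emph{context}
items. The step does not identify them with anything, so $H$ consists of $M'$,
all context nodes, and the context edges not incident to a deleted node. We use
the same name for a context item in $G$ and in $H$.

\begin{example}\label{ex:net}
Consider a network whose servers and clients are created at run time and store
their states in unary edges. Each client has one \emph{uses}-edge to a server,
which a rule can redirect to another server. Each client also owns a queue. This
is a path of message edges, with a \emph{head}-edge and a \emph{tail}-edge from
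the client to its two ends. The client appends messages at the tail, and its
server consumes them at the head. A message can be lost, which contracts its
edge.

The reachable graphs have paths of unbounded length. To use the minor ordering
we would have to let the system contract \emph{uses}-edges, thereby merging
clients with servers. So the hypotheses under which \cite{KS} guarantees an
exact answer fail for all three orderings.
\end{example}

\section{GTS as WSTS: Partial Contraction}\label{sec:main}

We first fix which connections can be contracted and which edges can be tested.

\begin{definition}[Scheme, link]
A \emph{scheme} $\sigma$ consists of an equivalence $\sim_\ell$ on
$\{1,\dots,\arity(\ell)\}$ for each label $\ell$, and a set of \emph{testable}
labels. For testable $\ell$ we require $\sim_\ell$ to be the identity.

A \emph{link} of an $\ell$-edge $e$ is a pair $(e,\{p,q\})$ such that the $p$-th
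and the $q$-th node of $e$ differ. It joins these two nodes. It is \emph{soft}
if $p\sim_\ell q$, and \emph{rigid} otherwise. The \emph{soft components} of a
graph are the maximal node sets connected by soft links.
\end{definition}

For instance, a message that carries a name can be a ternary edge (previous
cell, next cell, name) in which only the first two positions are equivalent.
Losing the message closes the gap in the queue and leaves the name alone.

\begin{definition}[$\sigma$-minor]
A \emph{model} of a graph $S$ in a graph $G$ consists of disjoint non-empty
\emph{branch sets} $B_x\subseteq V_G$, for $x\in V_S$, and a label-preserving
injection $\eta\colon E_S\to E_G$ such that:
\begin{description}
\item[(M1)] if $x$ is the $p$-th node of $e$, then the $p$-th node of $\eta(e)$
is in $B_x$;
\item[(M2)] each $B_x$ is connected by soft links that join nodes of $B_x$ and
belong to edges outside $\eta(E_S)$;
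\item[(M3)] every testable edge of $G$ whose nodes all lie in $\bigcup_xB_x$ is
in $\eta(E_S)$.
\end{description}
We write $S\sqsubseteq G$ if such a model exists.
\end{definition}

From now on, closures and coverability refer to $\sqsubseteq$.

\begin{definition}[Guard, $\sigma$-lossy GTS]
A \emph{guard} of a rule restricts its matches $m\colon L\to G$ by a Boolean
combination of conditions of two kinds:
\begin{itemize}
\item $m(x)=m(y)$, for items $x,y$ of $L$;
\item $G$ has at least $n$ edges with label $\ell$ and node sequence $m(w)$,
where $n\in\mathbb N$, $\ell$ is testable and $w\in V_L^{\arity(\ell)}$.
\end{itemize}
Let ${\approx}\subseteq{\sim_\ell}$ be an equivalence other than the identity.
Its \emph{contraction rule} has as left-hand side one $\ell$-edge on distinct
nodes. It deletes this edge and merges the nodes at $\approx$-equivalent
positions. A GTS with guards is \emph{$\sigma$-lossy} if it contains all
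contraction rules, unguarded.
\end{definition}

Guards can demand injective matches and can forbid testable edges between
matched nodes. Apart from the contraction rules, the rules of a $\sigma$-lossy
GTS are arbitrary. In particular they may delete and merge nodes.

\begin{definition}[Rigid length, multiplicity]
A \emph{frame} is a finite simple undirected graph whose edges are divided into
soft and rigid ones. Its \emph{rigid length} $\rho$ is the largest number of
rigid edges on a path. The frame of a hypergraph $G$ has vertex set $V_G$. Two
nodes are adjacent if a link joins them, and this frame edge is rigid if some
rigid link joins them. We write $\rho(G)$ for its rigid length.

The \emph{multiplicity} $\mult(G)$ is the largest size of a set of edges that
have the same testable label and whose $p$-th nodes, for each $p$, lie in a
common soft component. It is $0$ if there are no testable edges. We put
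\[ \Q_{k,d}=\{G\mid \rho(G)\le k,\ \mult(G)\le d\}. \]
\end{definition}

The set $\Q_{k,d}$ is decidable and downward-closed (Lemma~\ref{lem:basic}).

\begin{theorem}[Coverability with partial contraction]\label{thm:main}
Let $\sigma$ be a scheme and $\R$ a $\sigma$-lossy GTS.
\begin{enumerate}[(i)]
\item For every decidable downward-closed $\Q\subseteq\Q_{k,d}$, the system $\R$
is a $\Q$-restricted WSTS with an effective $\Q$-pred-basis, and
Theorem~\ref{thm:KS} applies. If no label is testable, it also has an effective
pred-basis.
\item Given $\sigma,\R,k,d$ and a graph $G_0$, it is decidable whether all
graphs reachable from $G_0$ lie in $\Q_{k,d}$. It is also decidable whether
$\Q_{k,d}$ is closed under reachability.
\item There is a procedure that, given only $\sigma,\R,G_0$ and a finite set
$\F$, determines whether $G_0$ covers $\F$ if it terminates. It terminates if
$\rho$ and $\mult$ are bounded on the graphs reachable from $G_0$, and also if
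$G_0$ covers $\F$.
\end{enumerate}
\end{theorem}

The instances of \cite{KS} (Propositions 2--4, 6 and 7 there) are the cases of
(i) listed in Table~\ref{tab}. In that paper $\mathcal G_k$ is the set of
hypergraphs in which every path without repeated nodes or edges has length at
most $k$; it lies in some $\Q_{k',0}$ by Lemma~\ref{lem:inc}. The set
$\mathcal G_{k,d}$ consists of the directed graphs in $\mathcal G_k$ with at
most $d$ parallel edges per label.

\begin{table}[ht]
\centering
\caption{The three extreme schemes}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
all $\sim_\ell$ & testable labels & order $\sqsubseteq$ & class in \cite{KS}\\
\hline\hline
total & none & minor & all graphs $=\Q_{0,0}$\\
identity & none & subgraph & $\mathcal G_k\subseteq\Q_{k',0}$\\
identity & all & induced subgraph & $\mathcal G_{k,d}\subseteq\Q_{k,d}$\\
\hline
\end{tabular}
\end{table}

\begin{example}
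In Example~\ref{ex:net} let the message labels be soft, the other labels rigid,
and none testable. A path meets at most one server and two clients, and every
rigid link has a client at one end. Hence all reachable graphs lie in
$\Q_{4,0}$, and the backward search decides coverability exactly.
\end{example}

Theorem~\ref{thm:main} follows from the wqo theorem of the next section and
three propositions. The first holds because a larger graph can contract its
branch sets and then imitate the smaller one.

\begin{proposition}[Compatibility]\label{prop:comp}
The order $\sqsubseteq$ is compatible with every $\sigma$-lossy GTS.
\end{proposition}

The second takes the place of the pushout conditions of \cite{KS}. It lets us
find predecessors by enumeration.

\begin{proposition}[Small predecessors]\label{prop:pred}
From a scheme, a GTS with guards, a graph $S$ and a number $d$ one can compute a
bound on the size of every minimal $G\in\Pred(\up\{S\})$ with $\mult(G)\le d$.
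\end{proposition}

The third turns a violation of the bounds into a coverability question.

\begin{proposition}[Leaving the bounds]\label{prop:leave}
Let $n$ bound $|V_L|$, $|V_R|$ and $|E_R|$ for all rules. Put $k'=(n+1)k+2n$ and
$d'=d(n+1)^a+n$.
\begin{enumerate}[(a)]
\item If $G\in\Q_{k,d}$ and $G\Rightarrow H$, then $H\in\Q_{k',d'}$.
\item For every $G\notin\Q_{k,d}$ there is $S\sqsubseteq G$ with
$S\notin\Q_{k,d}$ that has at most $a(k+1)$ nodes and at most $k+1$ non-testable
edges.
\end{enumerate}
\end{proposition}

\section{Well-quasi Orders between Minors and Subgraphs}

\subsection{Bounded Rigid Length}

\begin{theorem}[Well-quasi-order]\label{thm:wqo}
For every scheme and all $k,d$, the order $\sqsubseteq$ is a wqo on $\Q_{k,d}$.
\end{theorem}

The two classical arguments do not apply directly. The minor theorem \cite{RS}
may produce a model that contracts rigid edges. Ding's induction \cite{Ding}
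repeatedly deletes a vertex and passes to components, but boundedly many such
rounds need not eliminate the rigid edges. A long soft path with a rigid pendant
edge at every node, which has rigid length two, is an example.

We therefore decompose along blocks. In a frame of rigid length at most $k$,
deleting at most $2k^3$ vertices places the rest of any given path in a soft
subgraph to which everything else is attached at single vertices
(Lemma~\ref{lem:path}). In a $2$-connected frame we apply this to a cycle
through the root and a rigid edge. Each attached part can then be reached from
the root through that edge, so it has a smaller budget of rigid edges. By
induction these parts are well-quasi-ordered. They can thus serve as
\emph{labels} on the soft subgraph, where the labelled minor theorem applies.

\subsection{Unbounded Rigid Length}

Call a scheme \emph{plain} if no label is testable and every $\sim_\ell$ is
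total or the identity. Such a scheme just selects the contractible labels. For a
set $\Q$ of $\Lambda$-graphs and a finite set $\Delta$ of new, non-testable
unary labels, let $\Q^\Delta$ consist of the members of $\Q$ with any
$\Delta$-edges added. This amounts to letting nodes carry local states.

\begin{theorem}[Characterization]\label{thm:opt}
Let $\sigma$ be plain and let $\Q$ be any downward-closed set of
$\Lambda$-graphs. The following are equivalent.
\begin{enumerate}[(a)]
\item The rigid length is bounded on $\Q$.
\item For every $\Delta$, the order $\sqsubseteq$ is a wqo on $\Q^\Delta$.
\item There is an algorithm that takes $\Delta$, a $\sigma$-lossy GTS over
$\Lambda\cup\Delta$, a graph $G_0$ and a finite set $\F$, and always returns a
true statement among ``$G_0$ covers $\F$'' and ``$G_0$ does not cover $\F$
within $\Q^\Delta$''.
\end{enumerate}
\end{theorem}

Condition (c) does not prescribe a method. For plain schemes, no other algorithm
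can therefore extend the guarantee of Theorem~\ref{thm:main}(i) to a further
class $\Q^\Delta$.

\section{Conclusion}

The minor, subgraph and induced subgraph instances of \cite{KS} belong to one
family, in which only the connections that the system cannot contract count
towards the path bound. For plain schemes we have determined exactly which
downward-closed classes with local states can be handled.

We do not claim necessity for other schemes. With testable labels it fails:
complete graphs with finitely many node colours are well-quasi-ordered by
induced subgraphs. We give no complexity bound, and our enumeration of
predecessors is not meant as an implementation.

\smallskip\noindent\textit{Related work.}
The closest results are those of \cite{JK,BDKSS,KS}. Negative application
conditions for the minor ordering are treated in \cite{KSnac}. Balasubramanian
and Schmidt \cite{BS} improve the complexity bounds for known decidable classes
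of GTSs, whereas we enlarge the classes. For depth-bounded processes
\cite{Meyer}, it is known that a given bound can be checked \cite{HMM} and that
coverability can be decided without knowing the bound \cite{WZH}. Parts (ii) and
(iii) of Theorem~\ref{thm:main} are modelled on these results.

Recording a deleted vertex in labels is Ding's idea \cite{Ding}, also used in
\cite{FHR,KS}. It already suffices when there are no soft links, including for
induced sub-hypergraphs. Treating pendant parts as labels is likewise a standard
device. Alternating vertex deletions with block decompositions is the principle
of $2$-treedepth \cite{HJMSW}, whose annotated versions are studied in
\cite{DHMMRS}; our decomposition is of this kind. Colorful minors \cite{PTW} are
a wqo on annotated graphs, but there every edge may be contracted. For labelled
induced subgraphs of dense graphs see \cite{DMT}. We know of no earlier wqo
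theorem that allows both an arbitrary contractible part and unboundedly many
non-contractible edges.

\appendix

\section{Results from Graph Theory}\label{app:facts}

Finite products and finite unions of wqos are wqos. So are the finite multisets
over a wqo, compared by injections that do not decrease elements \cite{Higman}.
The first fact is the collapse theorem for hypergraphs with labelled edges whose
ends are ordered.

\begin{fact}[Robertson and Seymour {\cite[1.6]{RS}}]\label{fact:RS}
Let $\Omega$ be a wqo and $b\ge1$. Let $H_1,H_2,\dots$ be finite hypergraphs in
which each edge has a label in $\Omega$ and a non-empty sequence of at most $b$
distinct nodes. Then there are $i<j$, disjoint non-empty sets
$B_v\subseteq V_{H_j}$ for $v\in V_{H_i}$, and an injection
$\eta\colon E_{H_i}\to E_{H_j}$ with the following properties. Each $B_v$ induces
a connected subgraph of the graph that joins two nodes when they share an edge
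of $H_j$. The edge $\eta(e)$ has as many nodes as $e$ and a label at least that
of $e$. If $v$ is the $p$-th node of $e$, the $p$-th node of $\eta(e)$ lies in
$B_v$.
\end{fact}

\begin{fact}[Chudnovsky et al.\ \cite{CGGGLS}]\label{fact:paths}
Let $A$ be a set of vertices of an oriented graph with edge labels in a group,
and let $n\ge1$. Either there are $n$ vertex-disjoint paths of non-zero weight
with both ends in $A$, or some set of at most $2n-2$ vertices meets all such
paths. The weight of a path is the sum of its labels, with backward edges
negated.
\end{fact}

\begin{fact}[Galvin, Rival and Sands \cite{GRS}]\label{fact:GRS}
For all $n,t$ there is $N$ such that every simple graph with a path of length
$N$ has an induced path of length $n$ or a subgraph $K_{t,t}$.
\end{fact}

We also use the block decomposition, with bridges counted as blocks. Every
component left after deleting the vertices of a block has at most one neighbour
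in that block. In a $2$-connected graph any two edges lie on a common cycle, and
so do any vertex and any edge. Consequently, any two distinct vertices $u,w$ are
joined by a path through any prescribed edge: add a vertex adjacent to $u$ and
$w$, and take a cycle through it and the edge.

\section{Proofs}\label{app:proofs}

\subsection{GTS as WSTS: Partial Contraction}

A soft link of $e$ between $x$ and $y$ gives a soft link of $\eta(e)$ between
$B_x$ and $B_y$. So (M1) and (M2) alone imply:
\begin{quote}
$(*)$ The branch sets of the nodes of a soft component of $S$ lie in one soft
component of $G$.
\end{quote}

\begin{lemma}\label{lem:basic}
The relation $\sqsubseteq$ is a decidable quasi-order. If $S\sqsubseteq G$, then
$\rho(S)\le\rho(G)$ and $\mult(S)\le\mult(G)$, and $S$ is isomorphic to $G$ or
has fewer items than $G$.
\end{lemma}

\begin{proof}
Decidability, reflexivity and the last claim are immediate. Let $(B,\eta)$ be a
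model of $S$ in $G$ and $(B',\eta')$ one of $G$ in $H$. The sets
$\bigcup_{v\in B_x}B'_v$ and the map $\eta'\eta$ satisfy (M1). They satisfy
(M2), since each $B'_v$ is connected without using $\eta'(E_G)$, and a soft link
of $f\notin\eta(E_S)$ between $u$ and $v$ gives a soft link of $\eta'(f)$
between $B'_u$ and $B'_v$. A testable edge of $H$ with all nodes in the new
branch sets has the form $\eta'(f)$. All nodes of $f$ lie in $\bigcup_xB_x$, so
$f\in\eta(E_S)$. This proves (M3), and hence transitivity.

The claim on $\mult$ follows from $(*)$. Given a path in the frame of $S$,
choose a link for each step, rigid if possible. Their images are links of the
same kind between consecutive branch sets. Joining them inside the branch sets
gives a path in the frame of $G$ with at least as many rigid edges. \qed
\end{proof}

The \emph{incidence graph} of $G$ is the simple bipartite graph on
$V_G\cup E_G$ that joins each edge to its nodes. The paths that define
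$\mathcal G_k$ are the paths of the incidence graph with both ends in $V_G$.

\begin{lemma}\label{lem:inc}
If the frame of $G$ has a path of length $N\ge1$, then the incidence graph has a
path of length at least $\log_aN-1$.
\end{lemma}

\begin{proof}
For each step choose an edge containing both its ends, and keep these two
incidences. This gives a connected graph with more than $N$ vertices and maximum
degree at most $a$. If its diameter is $D$, it has fewer than $a^{D+1}$
vertices. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:comp}]
Let $(B,\eta)$ be a model of $S$ in $G$, and let $S\Rightarrow T$. Consider an
$\ell$-edge outside $\eta(E_S)$ that has a soft link inside a branch set. Put
$p\approx q$ if $p=q$, or if $p\sim_\ell q$ and the nodes at these positions lie
in the same branch set. Apply the corresponding contraction rules to all these
edges in turn; this is possible because matches need not be injective. We obtain
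$G\Rightarrow^*G'$, where each branch set has become one node and no other nodes
have been merged. No testable edge and no edge of $\eta(E_S)$ has been removed.
Thus $S$ is a subgraph of $G'$, and by (M3) it contains every testable edge of
$G'$ whose nodes all lie in $S$.

The match used for $S\Rightarrow T$ is therefore a match in $G'$ and still
satisfies its guard. Let $T'$ be the result. By the description in
Section~\ref{sec:gts}, $T$ is a subgraph of $T'$. A testable edge of $T'$
outside $T$ is a context edge of $G'$ outside $S$. It has a node outside $S$,
and this context node is not in $T$. Hence $T\sqsubseteq T'$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:pred}]
Let $G\Rightarrow H$ by a rule $r\colon L\rightharpoonup R$ and a match $m$, and
let $(B,\eta)$ be a model of $S$ in $H$. In each branch set choose a spanning
tree of links as in (M2). The chosen links that belong to context edges are also
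soft links of $G$. There they form a forest $\Phi$, since a cycle would map to a
closed trail in one of the trees. Let $Z\subseteq V_G$ consist of
\begin{enumerate}[(1)]
\item the nodes of $M$;
\item the nodes of the context edges in $\eta(E_S)$;
\item the context nodes that form a branch set on their own;
\item the nodes of every testable edge whose nodes all lie in soft components of
$G$ that meet $M$.
\end{enumerate}
Then $|Z|\le z:=|V_L|+a|E_S|+|V_S|+ad|\Lambda|(|V_L|+1)^a$. Call a context edge
\emph{spare} if it is neither testable nor in $\eta(E_S)$.

\smallskip\noindent\emph{Claim 1. For every spare edge $e$, some path of $\Phi$
joins two distinct nodes of $Z$ and uses only links of $e$.}

Suppose not. Obtain $G/e$ by removing $e$ and identifying the ends of each of
its links in $\Phi$, if there are any. Then $G/e$ is strictly below $G$, and no
two nodes of $Z$ have been identified. So $M$ is a subgraph of $G/e$, and $m$ is
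still a match. Suppose a testable edge has node sequence $m(w)$ in $G/e$. Its
nodes in $G$ lie in soft components that meet $M$, hence in $Z$, so it already
had the sequence $m(w)$ in $G$. The guard therefore keeps its value.

If $e$ has a link in $\Phi$, then $e$ survives in $H$, so none of its nodes is
deleted by the rule. Hence our identifications do not affect which items the
step removes, and they commute with the identifications made by the step. The
result of rewriting $G/e$ thus arises from $H$ by removing $e$, if present, and
contracting the same tree links. These lie inside branch sets. The images of the
branch sets are disjoint and are connected by the remaining tree links, none of
which belongs to $e$. Conditions (M1) and (M3) persist. So
$G/e\in\Pred(\up\{S\})$, contrary to minimality. This proves Claim~1.

\smallskip
Paths for different spare edges share no link. Form a multigraph on $Z$ by
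joining the ends of one such path for each spare edge. A cycle in it would give
a closed trail in $\Phi$. So there are at most $z$ spare edges.

\smallskip\noindent\emph{Claim 2. Every node $v\notin Z$ is incident to a spare
edge.}

Otherwise, by (1) and (2), $v$ is a context node whose edges are all testable
and outside $\eta(E_S)$. It has no soft link in $H$, so by (3) it lies in no
branch set. Removing $v$ and its edges gives a graph strictly below $G$. This
affects neither the match nor the guard, and the result of the step is $H$
without $v$ and its edges, which still contains the model. This contradicts
minimality and proves Claim~2.

\smallskip
Hence $|V_G|\le(a+1)z$. There are at most $|E_L|+|E_S|+z$ non-testable edges and
at most $d|\Lambda|(|V_G|+1)^a$ testable ones. Take the maximum over all rules.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:leave}]
(a) Remove the at most $n$ nodes of $M'$ from a path in the frame of $H$. This
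destroys at most $2n$ steps and leaves at most $n+1$ paths of context nodes. A
link of $H$ between context nodes is a link of $G$ of the same kind. So each of
these paths has at most $k$ rigid steps, and $\rho(H)\le k'$.

Let $K$ be a soft component of $H$. If $K$ avoids $M'$, it lies in one soft
component of $G$. Otherwise every context node of $K$ has a soft path in $H$ to
a first node of $M'$, and this is a soft path to $M$ in $G$. In both cases the
nodes of $G$ that are mapped into $K$ lie in at most $n+1$ soft components of
$G$. So at most $d(n+1)^a$ context edges have a given testable label and a given
sequence of soft components in $H$. The graph $M'$ contributes at most $n$ more.

(b) Suppose $\rho(G)>k$, and take a frame path with exactly $k+1$ rigid steps.
Let $E_0$ contain, for each of them, one edge that supplies a rigid link. Cut
the path at every step whose two ends lie on a common edge of $E_0$. The
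resulting segments are connected by soft links of edges outside $E_0$, and each
contains a node of an edge of $E_0$. As branch sets take the segments and, as
singletons, the remaining nodes of edges of $E_0$. There are at most $a(k+1)$ of
them. Let $S$ have one node for each branch set. Its edges are those of $E_0$
and all testable edges whose nodes all lie in branch sets. Then
$S\sqsubseteq G$, and the segments form a path showing $\rho(S)>k$.

If $\mult(G)>d$, take as branch sets the at most $a$ soft components that
witness this, and keep exactly the testable edges whose nodes all lie in them.
The resulting graph $S\sqsubseteq G$ has $\mult(S)>d$. \qed
\end{proof}

The next proof uses Theorem~\ref{thm:wqo}, which is proved independently in
Section~\ref{app:wqo}.

\begin{proof}[of Theorem~\ref{thm:main}]
(i) Lemma~\ref{lem:basic}, Proposition~\ref{prop:comp} and Theorem~\ref{thm:wqo}
give a $\Q$-restricted WSTS with a decidable order. Let $S$ be any graph. Every
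member of $\Pred(\up\{S\})\cap\Q$ is above a minimal member of
$\Pred(\up\{S\})$, which lies in $\Q$ by downward closure. Enumerate the graphs
within the bound of Proposition~\ref{prop:pred}, and keep those in $\Q$ that
have a successor above $S$. They form the required basis. Without testable
labels all graphs have multiplicity $0$, so omitting the test for $\Q$ gives a
pred-basis.

(ii) Write $\Q=\Q_{k,d}$ and $\Q'=\Q_{k',d'}\supseteq\Q$. Let $\F'$ be the set
of graphs in $\Q'\setminus\Q$ that obey the bounds of
Proposition~\ref{prop:leave}(b). Their multiplicity is at most $d'$, so $\F'$ is
finite and computable. By that proposition and downward closure, $\up\F'$
contains $\Q'\setminus\Q$ and is disjoint from $\Q$.

If $G_0\notin\Q$, answer no. Otherwise apply Theorem~\ref{thm:KS} to $\Q'$ and
$\F'$, obtaining $W$. If $G_0\in\up W$, then $G_0$ reaches a graph outside $\Q$.
Conversely, by Proposition~\ref{prop:leave}(a), a shortest run from $G_0$ that
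leaves $\Q$ stays in $\Q'$ and ends in $\up\F'$. So its existence implies
$G_0\in\up W$. In the same way, $\Q$ is closed under reachability exactly if
$\Pred(\up\F')\cap\Q$ is empty, which the enumeration in (i) decides.

(iii) For $k=0,1,2,\dots$ compute $W$ for $\Q_{k,k}$ and $\F$. If $G_0\in\up W$,
answer yes. Otherwise use (ii), and answer no if all reachable graphs lie in
$\Q_{k,k}$. Both answers are correct by Theorem~\ref{thm:KS}. If the reachable
graphs are bounded, some $k$ gives an answer. The same holds if a covering run
exists, because every finite run lies in some $\Q_{k,k}$. \qed
\end{proof}

\subsection{Bounded Rigid Length}\label{app:wqo}

We prove a stronger statement about frames with labels from an arbitrary wqo.
Up to and including Lemma~\ref{lem:good}, edges are frame edges.

\begin{definition}[Decoration, good class]
Let $\Omega$ be a wqo and $b\ge2$. A \emph{$(b,\Omega)$-decoration} of a frame is
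a finite family of \emph{tags}. A tag has a label in $\Omega$ and a sequence,
possibly empty, of at most $b$ distinct and pairwise adjacent vertices. For
decorated frames, $\Gamma\preceq\Gamma'$ means that there are disjoint non-empty
sets $B_v\subseteq V(\Gamma')$, for $v\in V(\Gamma)$, and an injection $\eta$ on
tags such that:
\begin{description}
\item[(D1)] each $B_v$ is connected by soft edges inside $B_v$, and for each
soft edge $uv$ of $\Gamma$ some soft edge joins $B_u$ and $B_v$;
\item[(D2)] $\eta(t)$ has the length of $t$ and a label at least that of $t$,
and if $v$ is the $p$-th vertex of $t$, the $p$-th vertex of $\eta(t)$ lies in
$B_v$.
\end{description}
We again call $(B,\eta)$ a model. A class of frames is \emph{good} if, for all
$b$ and $\Omega$, its $(b,\Omega)$-decorated members are well-quasi-ordered by
$\preceq$.
\end{definition}

Models compose, so $\preceq$ is a quasi-order. Subclasses and finite unions of
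good classes are good. We use three constructions.
\begin{itemize}
\item $\Soft$ is the class of frames without rigid edges, including the empty
frame.
\item $\Apex(\C)$ consists of $\C$ and all frames $\Gamma$ with $\Gamma-z\in\C$
for some vertex $z$.
\item $\C\langle\D\rangle$ consists of the unions of a \emph{core} in $\C$ with
finitely many \emph{pieces} in $\D$, where each piece has at most one vertex in
the core and distinct pieces share no vertex outside the core.
\end{itemize}

\begin{lemma}\label{lem:ops}
The class $\Soft$ is good. If $\C$ and $\D$ are good, so are $\Apex(\C)$ and
$\C\langle\D\rangle$.
\end{lemma}

\begin{proof}
New labels are always taken incomparable with the old ones.

\emph{The class $\Soft$.} Regard each non-empty tag as a hyperedge. Add each
frame edge, ordered arbitrarily, as a hyperedge with a new label. Two vertices
then share a hyperedge exactly if they are adjacent. Fact~\ref{fact:RS} gives a
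wqo on these hypergraphs whose models satisfy (D1) and (D2). The empty tags form
a multiset over $\Omega$, and we take the product of the two wqos.

\emph{The class $\Apex(\C)$.} It suffices to treat frames with a chosen vertex
$z$ such that $\Gamma-z\in\C$. Remove $z$ from all tags, and record in each
label the position of $z$ or its absence, to be compared by equality. Put a
unary tag with a new label on each soft neighbour of $z$. A model of $\Gamma-z$
in $\Gamma'-z'$ for these decorations extends by $B_z=\{z'\}$ to a model of
$\Gamma$ in $\Gamma'$. The recorded positions give (D2), and the new tags give
(D1) for the edges at $z$.

\emph{The class $\C\langle\D\rangle$.} A tag that contains a non-core vertex of
a piece lies in that piece, because its vertices form a clique. Assign it to
that piece, and assign all other tags to the core. If a piece has a vertex in
the core, mark this vertex in the piece by a unary tag with a new label. As $\D$
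is good, the decorated pieces form a wqo $\Omega'$. For each piece $P$ add a tag
to the core. Its label is $P\in\Omega'$, and its sequence is the core vertex of
$P$, or empty if there is none. As $\C$ is good, these cores, with labels in the
disjoint union of $\Omega$ and $\Omega'$, are well-quasi-ordered.

Consider a model $(B,\eta)$ between two such cores. It assigns to each piece $P$
a piece $P'\succeq P$, injectively. Choose a model $(B^P,\eta^P)$ of $P$ in
$P'$. If $P$ avoids its core, so does $P'$. If $P$ has the core vertex $v$, then
$P'$ has a core vertex $v'\in B_v$, and the mark ensures $v'\in B^P_v$. All other
branch sets of $B^P$ therefore avoid the core. Give a core vertex $v$ the union
of $B_v$ and the sets $B^P_v$ of all pieces $P$ containing $v$. Give a non-core
vertex $w$ of $P$ the set $B^P_w$. These sets are disjoint and connected by soft
edges. Combine $\eta$, restricted to the original tags of the core, with the
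maps $\eta^P$. Every edge and every tag belongs to the core or to a piece, so we
obtain a model between the original decorated frames. \qed
\end{proof}

\begin{lemma}\label{lem:path}
Let $k\ge1$, and let $P$ be a path in a frame $\Gamma$ with $\rho(\Gamma)\le k$.
There are disjoint vertex sets $X,Y$ with $|X|\le2k^3$ and
$V(P)\subseteq X\cup Y$ such that $\Gamma[Y]$ has no rigid edge and every
component of $\Gamma-X-Y$ has at most one neighbour in $Y$.
\end{lemma}

\begin{proof}
Suppose there are $k^3+1$ vertex-disjoint paths that have both ends on $P$ and
contain a rigid edge. Passing to subpaths, we may assume that only their ends
lie on $P$. Call them \emph{ears}. Order the vertices along $P$, and let
$s_i<t_i$ be the ends of the $i$-th ear.

If $k+1$ of the intervals $[s_i,t_i]$ are pairwise disjoint, their ears and the
parts of $P$ between consecutive intervals form a path. Otherwise $k$ points
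meet all intervals, so $k^2+1$ intervals have a common point. Among these, all
left ends precede all right ends. By the Erd\H{o}s--Szekeres theorem we can
choose and renumber $k+1$ of them so that $s_1<\dots<s_{k+1}$ and
$t_1,\dots,t_{k+1}$ is monotone. Join ear $i$ to ear $i+1$ by the part of $P$
between $t_i$ and $t_{i+1}$ if $i$ is odd, and between $s_i$ and $s_{i+1}$ if
$i$ is even. These parts are disjoint and meet the chosen ears only in their own
ends, so again we get a path. In both cases the path has more than $k$ rigid
edges, a contradiction.

Label the soft edges by $0$ and the rigid edges by distinct basis vectors of a
vector space over $\mathbb Z_2$. A path has non-zero weight exactly if it
contains a rigid edge. By Fact~\ref{fact:paths}, some set $X$ of at most $2k^3$
vertices meets all such paths with both ends on $P$.

Add to $\Gamma-X$ two new vertices $y,y'$, adjacent to each other and to all of
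$V(P)\setminus X$. Let $Y\cup\{y,y'\}$, with $Y\subseteq V(\Gamma)$, be the
vertex set of the block containing the edge $yy'$. Then
$V(P)\setminus X\subseteq Y$, and each component of $\Gamma-X-Y$ has at most one
neighbour in $Y$. A rigid edge of $\Gamma[Y]$ would lie on a cycle with $yy'$.
Deleting $y$ and $y'$ from this cycle would leave a path in $\Gamma-X$ with a
rigid edge and both ends on $P$, contrary to the choice of $X$. \qed
\end{proof}

\begin{lemma}\label{lem:good}
For every $k$, the frames of rigid length at most $k$ form a good class.
\end{lemma}

\begin{proof}
For $0\le j\le k$ let $\K_j$ be the class of connected frames with $\rho\le k$
that have a \emph{root}, meaning a vertex such that every path starting there
has at most $j$ rigid edges. Every frame with $\rho\le k$ lies in
$\Soft\langle\K_k\rangle$, with empty core, and $\K_0\subseteq\Soft$. For
$j\ge1$ we show
\[ \K_j\subseteq\Soft\bigl\langle\,\mathcal B_j\langle\K_{j-1}\rangle\,
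\bigr\rangle, \qquad\text{where}\quad
\mathcal B_j=\Apex^{2k^3}\bigl(\Soft\langle\Apex(\K_{j-1})\rangle\bigr). \]
The lemma then follows from Lemma~\ref{lem:ops} by induction on $j$. We use the
following observation, which holds by concatenating paths.
\begin{quote}
$(\dagger)$ Let $D$ be a connected subgraph of a frame in $\K_j$. If a path from
the root contains a rigid edge and meets $D$ exactly in its last vertex, then
$D\in\K_{j-1}$.
\end{quote}

\emph{Step 1: blocks.} Let $\Gamma\in\K_j$ have root $v$, contain a rigid edge
$e$, and consist of one block. We show $\Gamma\in\mathcal B_j$. A single edge
lies in $\Apex(\K_{j-1})\subseteq\mathcal B_j$, so assume that $\Gamma$ is
$2$-connected. Take a cycle $C$ through $v$ and $e$, and apply
Lemma~\ref{lem:path} to a spanning path of $C$.

Let $D$ be a component of $\Gamma-X-Y$. It is disjoint from $C$. Since
$\Gamma-v$ is connected, it contains a path from $C-v$ to $D$. A shortest one
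meets $C$ only in its first vertex $w\ne v$, and meets $D$ only in its last
vertex. One of the two arcs of $C$ from $v$ to $w$ contains $e$. Prefixing this
arc and using $(\dagger)$ gives $D\in\K_{j-1}$. So $D$, together with its
neighbour in $Y$ if there is one, induces a frame in $\Apex(\K_{j-1})$. With
these pieces and the core $\Gamma[Y]$ we have
$\Gamma-X\in\Soft\langle\Apex(\K_{j-1})\rangle$. Hence $\Gamma\in\mathcal B_j$.

\emph{Step 2: connected frames.} Let $\Gamma\in\K_j$ have root $v$. For a block
$J$ let $u_J$ be its vertex nearest to $v$. For $w\ne v$ let $\Gamma_w$ be the
connected subgraph induced by $w$ and all vertices that $w$ separates from $v$.
Let $J^+$ be the union of $J$ and all $\Gamma_w$ with $w\in J-u_J$. These
$\Gamma_w$ are pairwise disjoint, and each meets $J$ only in $w$.

Suppose $J$ contains a rigid edge $e$. A shortest path from $v$ to $u_J$ meets
$J^+$ only in $u_J$. Thus $J\in\K_j$ with root $u_J$, and $J\in\mathcal B_j$ by
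Step~1. For $w\in J-u_J$, continue this path inside $J$ through $e$ to $w$. By
$(\dagger)$ we get $\Gamma_w\in\K_{j-1}$. Hence
$J^+\in\mathcal B_j\langle\K_{j-1}\rangle$.

As pieces take the inclusion-maximal graphs $J^+$ for which $J$ contains a rigid
edge. As core take $v$ and all blocks that lie in no piece. The core has no
rigid edge. A piece $J^+$ meets the core exactly in $u_J$ and shares no other
vertex with another piece. This proves the inclusion. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:wqo}]
Let $G\in\Q_{k,d}$. We first give each testable edge of positive arity an
\emph{owner}. Let $\widehat G$ be the simple graph on the soft components of $G$
in which two components are adjacent if a link joins them. Such links are rigid.
A path of length $n$ in $\widehat G$ therefore lifts to a frame path with at
least $n$ rigid edges. So a depth-first search forest of $\widehat G$ has depth
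at most $k$. The components met by an edge form a clique and hence lie on one
branch of this forest. The owner of the edge is the deepest of them. We record
one position of the edge whose node lies in the owner. A component $K$ owns a
number $n(K)\le d|\Lambda|(k+1)^a$ of edges.

Now decorate the frame of $G$. For each edge add a tag listing its distinct
nodes in order of first occurrence. The label of the tag consists of the edge
label, the information which positions carry equal nodes, and the recorded
position if there is one. On one node of each soft component $K$ put a unary
\emph{counter} tag with label $n(K)$. All labels come from a finite set that
does not depend on $G$, and we order it by equality.

Take an infinite sequence in $\Q_{k,d}$. Its members have at most $d|\Lambda|$
testable edges of arity $0$, so we may assume that this number is constant. By
Lemma~\ref{lem:good} there are a member $S$, a later member $G$ and a model
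$(B,\eta)$ between their decorated frames. It induces a label-preserving
injection $\eta\colon E_S\to E_G$ that satisfies (M1).

Distinct nodes of an edge $\eta(e)$ lie in distinct branch sets, by (D2). So the
soft frame edges inside a branch set come from soft links of edges outside
$\eta(E_S)$. This gives (M2).

For edges of arity $0$, (M3) holds by counting. Let $f$ be a testable edge of
$G$ of positive arity with all nodes in branch sets, and let $K'$ be its owner.
Then $K'$ meets some $B_x$. Let $K$ be the soft component of $x$ in $S$. By
$(*)$, all branch sets of nodes of $K$ lie in $K'$. The counter tag of $K$ is
thus mapped to that of $K'$, and $n(K)=n(K')$. Since recorded positions are
preserved, $\eta$ maps the edges owned by $K$ injectively to edges owned by
$K'$. This map is onto, so $f\in\eta(E_S)$. Hence $S\sqsubseteq G$. \qed
\end{proof}

\subsection{Unbounded Rigid Length}

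Let $\sigma$ be plain. Call a label \emph{rigid} if its arity is at least $2$
and $\sim_\ell$ is the identity. An \emph{$n$-chain} is a graph whose edges are
$e_1,\dots,e_n$, all with rigid labels, and which has distinct \emph{spine}
nodes $v_0,\dots,v_n$ such that the spine nodes incident to $e_i$ are exactly
$v_{i-1}$ and $v_i$. The other nodes may be shared between edges in any way.

\begin{lemma}\label{lem:chain}
A downward-closed set $\Q$ of unbounded rigid length contains an $n$-chain for
every $n\ge1$.
\end{lemma}

\begin{proof}
Take $G\in\Q$ and a frame path with $N$ rigid steps, for large $N$. Use the
maximal soft segments of the path as branch sets, and all other nodes as
singletons. Keep one edge with a rigid link for each rigid step. As $\sigma$ is
plain, the kept edges have no soft links, so this is a model. It gives a graph
$G'\in\Q$ that has only rigid labels and a frame path of length $N$.

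The incidence graph of $G'$ has a long path by Lemma~\ref{lem:inc}. It has no
subgraph $K_{a+1,a+1}$, because every edge has at most $a$ nodes. By
Fact~\ref{fact:GRS}, for large enough $N$ it has an induced path
$v_0,e_1,v_1,\dots,e_n,v_n$. The edges $e_i$ and their nodes form an $n$-chain,
which is a subgraph of $G'$ and hence in $\Q$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:opt}]
Unary edges have no links. So under (a) there is $k$ with
$\Q^\Delta\subseteq\Q_{k,0}$ for every $\Delta$, where $\Q_{k,0}$ is taken over
$\Lambda\cup\Delta$. Theorem~\ref{thm:wqo} gives (b), and the backward search on
$\Q_{k,0}$ gives (c). Now assume that (a) fails, and choose $n$-chains
$C_n\in\Q$. We call unary $\Delta$-edges \emph{marks}.

\emph{Failure of (b).} Put one mark on every spine node of $C_n$, and a second
one on $v_0$ and on $v_n$. There are no soft links, so a model between two of
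these graphs is an injective morphism. It maps spine nodes to spine nodes,
consecutive ones to consecutive ones, and ends to ends. The two chains therefore
have the same length, and we have an infinite antichain.

\emph{Failure of (c).} Take a deterministic Turing machine that starts on a
blank, right-infinite tape and moves its head in every step. Let $\Delta$
consist of labels \emph{aux} and \emph{last}, the states, and the \emph{cell
labels} $(\gamma,i)$, where $\gamma$ is a tape symbol and $i\in\mathbb Z_3$. The
graph $G_0$ is one node marked with \emph{last}, $(\mathit{blank},0)$ and the
initial state. The only member of $\F$ is one node marked with the halting
state.

A \emph{pattern} is an edge with a rigid label whose node sequence is a word
over $\{u,u',z_1,\dots,z_a\}$ containing both $u$ and $u'$. Besides the
contraction rules, the GTS has the following finitely many rules. None of them
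deletes or merges nodes.
\begin{enumerate}[(1)]
\item Create a node marked \emph{aux}.
\item For each pattern and each $i$: match a node $u$ marked \emph{last} and
$(\mathit{blank},i)$, and nodes marked \emph{aux} for the $z_j$ that occur in
the pattern. Create a node $u'$ marked $(\mathit{blank},i+1)$, move \emph{last}
to $u'$, and add the pattern edge.
\item For each transition and each pattern: match the pattern edge, with cell
labels $(\gamma,i)$ on $u$ and $(\gamma',i+1)$ on $u'$. Match the source state
on $u$ for a right move, and on $u'$ for a left move. Rewrite the scanned symbol
and move the state as the transition prescribes. There is one rule for each $i$
and each symbol in the cell that is not scanned.
\end{enumerate}

By induction, every reachable graph is a marked $n$-chain for some $n\ge0$ with
the following properties. The nodes marked \emph{aux} are those outside the
spine, and they have no other marks. Only $v_n$ is marked \emph{last}. Each
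$v_j$ has exactly one cell label, with index $j\bmod3$. The cell labels and the
unique state mark describe a reachable configuration of the machine. For the
induction step, note that contraction rules never apply, and that in a match of
a rule (3) the indices force $(u,u')$ onto some pair $(v_{j-1},v_j)$. So if
$G_0$ covers $\F$, the machine halts.

Conversely, suppose that the machine halts using at most $n\ge1$ cells. Create
the nodes of $C_n$ outside the spine by (1), build $C_n$ by (2), and simulate
the machine by (3). Without its marks, every graph of this run is a subgraph of
$C_n$ and hence in $\Q$. So $G_0$ covers $\F$ within $\Q^\Delta$.

Thus only the first statement in (c) is true if the machine halts, and only the
second is true if it does not. An algorithm as in (c) would decide the halting
problem. \qed
\end{proof}

\end{document}
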